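# Exact Recovery with the Minimum Error Probability in the Stochastic Block Model with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sima, Zhao and Huang proved that a semidefinite program (SDP) recovers the balanced binary stochastic block model (SBM), given $\Theta(\log n)$ samples per node, with high probability when a Chernoff information $I_+$ exceeds 1. We replace "with high probability" by the best probability that any estimator can achieve. After entrywise nonnegativity constraints are added, the error probability of their SDP is within a factor $1+n^{-\Omega(1)}$ of the minimum. With one further disjunctive constraint, the same holds for any fixed number of communities, unequal sizes and a general connectivity matrix. Up to a superpolynomially small additive term, it also holds for general side information of logarithmic strength. We determine the optimal error exponent, which is strictly larger than $I_+-1$ above the threshold, and show that the unmodified SDP attains it.**

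## I. Introduction

In the stochastic block model (SBM) [1], nodes carry hidden community labels, and each pair of nodes is joined independently with a probability that depends on the two labels. Exact recovery asks for all the labels at once. This paper concerns the probability that exact recovery fails, and how close a convex relaxation comes to minimizing it.

For edge probabilities of order $\frac{\log n}{n}$, the threshold for exact recovery was found in [2], [3] for two symmetric communities and in [4] in general. Semidefinite programming (SDP) reaches the threshold for two symmetric communities [5], [6] and for planted partitions with unequal sizes [7]. The standard program can fail when the connectivity is asymmetric [8].

Side information at the nodes moves the threshold [9], [10], and SDP reaches the new threshold for several types of side information [11]. Our starting point is the work of Sima, Zhao and Huang [12] on two equal symmetric communities with $\gamma\log n$ samples per node. Their main result [12, Theorem 2] is that an SDP with row constraints has error probability $o(1)$ if $I_+>1$. Its proof uses a union bound of size $n^{-(I_+-1)+o(1)}$. Later work reaches the threshold for more general side information, by a spectral method for two communities [13] and by a two-stage method for any number [14].

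Less is known about the error probability itself. Its exponent was obtained in a symmetric two-community case in [15], through the maximum likelihood (ML) estimate. The sharp SDP exponents in [16], [17] concern other quantities, namely the fraction of misclassified nodes and the matrix error. Without side information, the algorithm of [18] finds a minimum bisection with high probability.

We consider $k$ communities of known sizes, and compare the SDP directly with the minimum error probability $P_e^*$ over all estimators. There are three contributions.

1. The main result (Theorem 2) is an SDP relaxation whose error probability is at most $(1+n^{-c})P_e^*+n^{-K}$ for every fixed $K$. There is no condition on $I_+$. In the model of [12], the program is that of [12] with nonnegativity constraints and random tie-breaking, and the additive term can be dropped.
2. For i.i.d. samples, $P_e^*=n^{-E^*+o(1)}$ with an explicit $E^*$ (Theorem 1). If $I_+>1$, then $I_+-1<E^*\le 2(I_+-1)$.
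3. The unmodified program of [12] is within a factor $e^{O(\sqrt{\log n})}$ of $P_e^*$, so it attains $E^*$ (Theorem 3).

Several tools are borrowed. The vector lifting is standard in graph partitioning [19], and the convex hull of a disjunction is due to Balas [20]. We separate a spectrally controlled core from a sparse exceptional set, as Coja-Oghlan [18] does. The main step uses the switching method (see, e.g., [21]): a graph on which only the SDP fails is rewired into graphs, of much larger total probability, on which ML fails too.

Section II gives the model and notation. Section III determines the error exponent, and Section IV presents and analyzes the SDP. Section V works out an example, and Section VI concludes.

## II. Preliminaries

Write $\ell=\log n$. Fix $k\ge2$, a positive probability vector $\pi$, and a symmetric $k\times k$ matrix $Q$ with positive entries and distinct rows. Let $n_1,\dots,n_k$ be sizes with sum $n$ and $n_r/n\to\pi_r$. Let $\mathcal Y\subset[k]^n$ be the set of labelings with these sizes.

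In the SBM with side information (SBMSI), $Y$ is uniform on $\mathcal Y$. Given $Y=y$, the entries $A_{ij}$, $i<j$, of the adjacency matrix and the node observations $X_i$ are all independent. Here $A_{ij}\sim\mathrm{Bern}(p_{y_iy_j})$ with $p_{rs}=Q_{rs}\ell/n$, and $X_i$ has density $W_{y_i}$. All parameters are known. The densities and their alphabet may depend on $n$. We assume only that, for a fixed $\kappa\in(0,1]$ and all large $n$,

$$\int\sqrt{W_rW_s}\le n^{-\kappa}\qquad(r\ne s).\tag{1}$$

This covers Gaussian features with signal-to-noise ratio $\Omega(\log n)$, and labels that are flipped or erased with probability $n^{-\Omega(1)}$. We name two special cases.

- In the *sample model*, $X_i$ consists of $\gamma\ell+O(1)$ i.i.d. draws from $P_{y_i}$. Here $\gamma>0$, and $P_1,\dots,P_k$ are distinct positive distributions on a finite alphabet. Condition (1) then holds.
- In the *balanced binary model*, $k=2$, $n_1=n_2$, and $Q_{11}=Q_{22}=a>b=Q_{12}$.

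The setting of [12] is the intersection of the two.

**Definition 1** (Minimum Error Probability)**.** *$P_e^*$ is the minimum of $P(\hat Y\ne Y)$ over all estimators $\hat Y(A,X)$, with no restriction on computation.*

Let $\theta_{rs}=\log\frac{p_{rs}}{1-p_{rs}}$. Differences between these numbers are $O(1)$. Let $h_i(r)=\log W_r(X_i)+\zeta_{ir}$, where the $\zeta_{ir}$ are independent and uniform on $[0,n^{-2}]$ and serve to break ties. A value $\log0$ is replaced by a sufficiently negative number depending only on $X$. Define

$$F(v)=\sum_i h_i(v_i)+\sum_{i<j}A_{ij}\theta_{v_iv_j},\qquad v\in\mathcal Y.\tag{2}$$

The sizes are fixed, so $F$ equals the log posterior plus a constant plus a term in $[0,1/n]$. Its maximizer $\hat y$ is almost surely unique, and

$$P(\hat y\ne Y)\le e^{1/n}P_e^*.\tag{3}$$

To see this, let $\hat w$ be the posterior probability of $\hat y$ and $w^*$ the largest posterior probability. Then $w^*\le e^{1/n}\hat w$. If $\hat w<w^*$, then also $\hat w\le1-w^*$. In either case $1-\hat w\le e^{1/n}(1-w^*)$, and (3) follows by averaging.

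From now on we condition on $Y=y$ and put $S_r=\{i:y_i=r\}$. The *margin* of node $i$ against a label $s\neq y_i$ is

$$\Delta_i(s)=h_i(y_i)-h_i(s)+G_i(s),\qquad G_i(s)=\sum_jA_{ij}(\theta_{y_iy_j}-\theta_{sy_j}).\tag{4}$$

If pairwise nonadjacent nodes are relabeled, $F$ decreases by exactly the sum of their margins. A *cycle* always means a simple directed cycle on $[k]$ of length at least 2.

In the sample model, define

$$\Lambda_{rs}(\lambda)=\sum_t\pi_t\big(Q_{rt}^{1-\lambda}Q_{st}^{\lambda}-(1-\lambda)Q_{rt}-\lambda Q_{st}\big)+\gamma\log\sum_xP_r(x)^{1-\lambda}P_s(x)^\lambda,$$

$$J_{rs}(x)=\max_{0\le\lambda\le1}\{-\lambda x-\Lambda_{rs}(\lambda)\},\qquad I_+=\min_{r\ne s}J_{rs}(0).$$

The function $\Lambda_{rs}$ is smooth and strictly convex, and vanishes at 0 and 1. The function $J_{rs}$ is nonincreasing and 1-Lipschitz, and $J_{rs}(x)\ge\max(0,-x)$. In the setting of [12], $I_+$ is the Chernoff information used there. Finally, let

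$$E^*=\min_{r\ne s}\ \min_{x\in\mathbb R}\ \big[(J_{rs}(x)-1)^++(J_{sr}(-x)-1)^+\big].\tag{5}$$

**Lemma 1.** *The inner minimum in (5) is attained in $[-\Lambda_{rs}'(1),-\Lambda_{rs}'(0)]$. Moreover, for all $r\ne s$, $t\ne u$ and $x\in\mathbb R$,*

$$(J_{rs}(x)-1)^++(J_{tu}(-x)-1)^+\ge E^*.\tag{6}$$

*Proof.* Since $\Lambda_{sr}(\lambda)=\Lambda_{rs}(1-\lambda)$, we have $J_{sr}(-x)=J_{rs}(x)+x$. To the right of the stated interval, $J_{rs}(x)=0$ and $J_{sr}(-x)=x$ is increasing. The left side is symmetric, which proves the first claim.

If $J_{sr}(-x)\le J_{tu}(-x)$, the left side of (6) is at least the term of (5) for $(r,s,x)$. Otherwise $J_{ut}(x)=J_{tu}(-x)-x<J_{rs}(x)$, and it is at least the term for $(u,t,x)$. □

## III. Sharp Error Exponent for SBMSI

**Theorem 1.** *In the sample model, $P_e^*=n^{-E^*+o(1)}$.*

**Remark 1.** *Taking $x=0$ gives $E^*\le2(I_+-1)^+$. The maximizer defining $J_{rs}(0)$ lies in $(0,1)$, so $J_{rs}(x)>I_+$ for $x<0$. Hence $E^*>I_+-1$ whenever $I_+>1$. The exponent $I_+-1$ describes the appearance of one misleading node. When the sizes are known, an error needs two.*

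### A. Proof of Theorem 1

Let $\delta_r=\sum_t\pi_tQ_{rt}$, and put $L_i(s)=\Delta_i(s)-(\delta_r-\delta_s)\ell$ for $i\in S_r$. Multiplying the moment generating functions of the edges and samples gives

$$\ell^{-1}\log\mathbb E\,e^{-\lambda L_i(s)}\to\Lambda_{rs}(\lambda),$$

locally uniformly in $\lambda\in\mathbb R$. The Chernoff bound then yields, uniformly in $x$,

$$P(L_i(s)\le x\ell)\le n^{-J_{rs}(x)+o(1)}.\tag{7}$$

The limit $\Lambda_{rs}$ is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [22, Theorem 2.3.6], $L_i(s)/\ell$ therefore satisfies a large deviation principle with speed $\ell$ and rate $\sup_{\lambda\in\mathbb R}\{-\lambda x-\Lambda_{rs}(\lambda)\}$. This rate equals $J_{rs}$ on the interval of Lemma 1 and is continuous in a neighborhood of it. For $x$ in that interval, it follows that

$$P(L_i(s)\le x\ell-1)\ge n^{-J_{rs}(x)-o(1)}.\tag{8}$$

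Both bounds remain true if $o(n)$ prescribed potential edges at $i$ are left out of $L_i(s)$.

*Lower bound.* Let $(r,s,x)$ attain (5), with $x$ as in Lemma 1. Then $-x$ lies in the corresponding interval for $(s,r)$. Fix $U_r\subset S_r$ and $U_s\subset S_s$ of size $\lfloor n/\ell^2\rfloor$, and leave out all edges inside $U=U_r\cup U_s$. The margins of the nodes of $U$ become independent. By (8), with probability at least $n^{-E^*-o(1)}$ there are $i\in U_r$ and $j\in U_s$ with

$$L_i(s)\le x\ell-1,\qquad L_j(r)\le-x\ell-1.$$

Choose such a pair and then reveal the edges inside $U$. With probability $1-O(1/\ell)$, none of them meets $i$ or $j$. In that case exchanging the labels of $i$ and $j$ increases $F$ by at least 2, so the ML estimate is wrong.

*Upper bound.* Fix $K>E^*$. Section IV shows, without using Theorem 1, that outside an event of probability $O(n^{-K})$ the SDP fails only if some cycle $\Gamma$ satisfies

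$$\sum_{(r,s)\in\Gamma}\ \min_{i\in S_r}\Delta_i(s)\le C,\tag{9}$$

where $C>0$ is a constant. The terms $\delta_r-\delta_s$ cancel around $\Gamma$, so (9) also holds with $L$ in place of $\Delta$. Keeping its two smallest terms gives distinct nodes $i\in S_r$ and $j\in S_t$ with $L_i(s)+L_j(u)\le C$, for some $s\neq r$ and $u\ne t$.

By (7), all the values $L_i(s)$ exceed $-(K+2)\ell$, except with probability $O(n^{-K})$. Hence, for one of $O(\ell)$ integers $x\ell$,

$$L_i(s)\le x\ell,\qquad L_j(u)\le-x\ell+C+1.$$

Fix $x,r,s,t,u$. We may take a union bound over $i$, over $j$, or over both. In the last case we leave out the edge $ij$, which makes the two margins independent and changes them by $O(1)$. By (7), the best of these bounds and the trivial bound 1 is at most

$$n^{-(J_{rs}(x)-1)^+-(J_{tu}(-x)-1)^++o(1)}.$$

By Lemma 1 this is at most $n^{-E^*+o(1)}$. □

## IV. SDP Relaxation

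For $v\in\mathcal Y$, consider the vector with entry 1 at index 0 and entry $\mathbb 1\{v_i=r\}$ at index $ir$. Let $V^v$ be its outer product with itself. This matrix lies in the cone $\mathcal C$ of matrices indexed by $\{0\}\cup([n]\times[k])$ that satisfy

$$\begin{aligned}&V\succeq0,\qquad V\ge0\text{ entrywise},\qquad V_{ir,is}=0\quad(r\ne s),\\&\sum_sV_{\alpha,js}=V_{\alpha,0}\quad\forall\alpha,j,\qquad\sum_jV_{\alpha,js}=n_sV_{\alpha,0}\quad\forall\alpha,s.\end{aligned}$$

The basic relaxation is

$$\begin{aligned}\max_V\ &F(V)=\sum_{i,r}h_i(r)V_{0,ir}+\sum_{i<j}A_{ij}\sum_{r,s}\theta_{rs}V_{ir,js}\\ \text{s.t. }&V\in\mathcal C,\quad V_{00}=1.\end{aligned}\tag{10}$$

Let $\xi_\alpha$ be Gram vectors of $V$. The two families of row constraints say that $\sum_s\xi_{js}=\xi_0$ and $\sum_j\xi_{js}=n_s\xi_0$.

In the balanced binary model, the vectors $\xi_{i1}-\xi_{i2}$ have unit length and sum to zero. In terms of these vectors and $\xi_0$, program (10) with $\zeta=0$ and without $V\ge0$ is exactly the program [12, (17)], up to an increasing affine change of the objective.

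For general $k$ we add one disjunction. Let $\tilde y_i=\arg\max_rh_i(r)$ and $\nu=n/\ell$. Every labeling differs from $\tilde y$ in at most $\nu$ places or in at least $\nu$ places. So every $V^v$ is feasible for

$$\begin{aligned}\max\ &F(V)\\ \text{s.t. }&V=V'+V'',\quad V',V''\in\mathcal C,\quad V_{00}=1,\\&\sum_jV'_{\alpha,j\tilde y_j}\ge(n-\nu)V'_{\alpha,0}\quad\forall\alpha,\\&\sum_jV''_{0,j\tilde y_j}\le(n-\nu)V''_{00}.\end{aligned}\tag{11}$$

For each program, $P_e^{\rm SDP}$ denotes the probability that $V^Y$ is not the unique optimal $V$. Clearly $P_e^{\rm SDP}\ge P_e^*$.

**Theorem 2.** *There is $c=c(\pi,Q,\kappa)>0$ such that, for every fixed $K$ and all large $n$, program (11) satisfies*

$$P_e^{\rm SDP}\le(1+n^{-c})P_e^*+n^{-K}.\tag{12}$$

*If $k=2$, the same holds for program (10). In the sample model, it follows that $P_e^{\rm SDP}=(1+O(n^{-c}))P_e^*$.*

**Theorem 3.** *In the balanced binary model with any side information satisfying (1), the unmodified program of [12] satisfies, for every fixed $K$,*

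$$P_e^{\rm SDP}\le e^{O(\sqrt{\log n})}P_e^*+n^{-K}.$$

*In the setting of [12], its error probability is therefore $n^{-E^*+o(1)}$.*

**Remark 2.** *Suppose $Q$ has diagonal entries $a$ and off-diagonal entries $b<a$. Adding edges inside communities, or deleting edges between them, cannot decrease $F(V^y)-F(V)$ for any feasible $V$. By the argument of [23], (12) thus survives any such adversarial changes, with $P_e^*$ still that of the unaltered model.*

### A. A typical event

Let $N=\lceil n^{1-\kappa/3}\rceil$. For $r\ne s$, let $T_{rs}$ consist of the $N$ nodes of $S_r$ with the smallest values of $h_i(r)-h_i(s)$. Let $H_{rs}$ be the largest of these $N$ values, and let $B_0=\bigcup T_{rs}$. Call $h$ *informative* if $H_{rs}\ge\kappa\ell$ for all $r\ne s$. In that case $\tilde y=y$ outside $B_0$.

By (1) and Markov's inequality, $P(h_i(r)-h_i(s)<\kappa\ell)\le2n^{-\kappa/2}$ for $i\in S_r$. So the probability that $h$ is not informative is at most

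$$k^2\binom nN(2n^{-\kappa/2})^N=n^{-\omega(1)}.\tag{13}$$

We now fix $h$ as well as $y$, so that only the graph is random. Let

$$D_{rs}=\sum_tn_tp_{rt}(\theta_{rt}-\theta_{st})=O(\ell).$$

Then $\mathbb EG_i(s)=D_{y_is}+O(\ell/n)$. For a constant $\eta>0$, define the *exceptional set*

$$B=B_0\cup\{i:|G_i(s)-D_{y_is}|>\eta\ell\text{ for some }s\ne y_i\},$$

and define $B^+\supset B$ in the same way with $\eta/2$ in place of $\eta$. With $\bar\Delta_{rs}=H_{rs}+D_{rs}-2\eta\ell$, we have

$$\Delta_i(s)\ge\bar\Delta_{rs}+\eta\ell\qquad(i\in S_r\setminus B).\tag{14}$$

Below, $C$ and the implied constants may depend on $K$, but not on $h$.

**Lemma 2.** *There are $\eta\in(0,\kappa/2]$ and $c\in(0,1/2)$, depending only on $\pi,Q,\kappa$, with the following property. For every $K$ there is $C$ such that the event $\mathcal G$ defined by (a)–(c) has probability $1-O(n^{-K})$.*

*(a) $\|A-\mathbb EA\|\le C\sqrt\ell$, and all degrees are at most $C\ell$.*

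*(b) $|B^+|\le n^{1-2c}$, and every node has at most $C$ neighbors in $B$.*

*(c) For all $r\ne s$, some $i\in S_r$ has $\Delta_i(s)\le\bar\Delta_{rs}$.*

*Proof.* (a) We use [24, Theorem 5.2]: if the edges are independent with probabilities at most $d/n$, and $d\ge c_0\log n$, then $\|A-\mathbb EA\|\le C(K,c_0)\sqrt d$ with probability at least $1-n^{-K}$. The degree bound follows from the Chernoff bound.

(b) Let $S$ be a set of nodes of fixed size $d$. Leaving out the edges inside $S$, and those to one further prescribed node, changes each $G_j(s)$, $j\in S$, by $O(1)$. It also makes these variables independent across $j$. By Bernstein's inequality, a given $j$ then has a deviation exceeding $\eta\ell/4$ with probability at most $n^{-c_1}$, where $c_1>0$ does not depend on $d$.

Put $\rho_j=1$ for $j\in B_0$ and $\rho_j=n^{-c_1}$ otherwise. With $c=\frac14\min(\kappa/3,c_1)$, we have $\sum_j\rho_j\le n^{1-3c}$. For $i\notin S$,

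$$P(S\subset B^+)\le\prod_{j\in S}\rho_j,\qquad P(S\subset B,\ A_{ij}=1\ \forall j\in S)\le O(\ell/n)^d\prod_{j\in S}\rho_j.$$

Sum over $S$. Markov's inequality applied to $\binom{|B^+|}{d}$ gives $P(|B^+|>n^{1-2c})=O(n^{-cd})$. The probability that some node has $d$ neighbors in $B$ is $O(n\ell^dn^{-3cd})$. Now take $d$ large.

(c) For $i\in T_{rs}$, let $G_i'$ be the part of $G_i(s)$ coming from edges that leave $T_{rs}$. These variables are independent, with mean $D_{rs}+o(\ell)$. Each is a linear combination of $k$ independent binomials with means $\Theta(\ell)$. Since rows $r$ and $s$ of $Q$ differ, one coefficient has a nonzero limit.

By Stirling's formula, for small $\eta$ that binomial deviates enough to lower $G_i'$ by $4\eta\ell$ with probability at least $n^{-O(\eta^2)-o(1)}$. The other binomials stay within $\ell^{2/3}$ of their means with probability $1-o(1)$. We may therefore fix $\eta\le\kappa/2$ so that

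$$P(G_i'\le D_{rs}-3\eta\ell)\ge n^{-1/2}.$$

Since $N\ge n^{2/3}$, some $i\in T_{rs}$ has this deviation, except with probability $\exp(-n^{1/6})$. By (b), the omitted edges contribute $O(1)$. Hence $\Delta_i(s)\le\bar\Delta_{rs}$. □

### B. A deterministic condition for success

Let $\mu_{rs}=\min_t(\theta_{rt}-\theta_{st})$, so that $\mu_{rr}=0$. For $i\in B$, define $\Delta_i^-(s)$ as in (4), except that each neighbor in $B$ contributes $\mu_{y_is}$. In other words, each exceptional neighbor is counted as if it belonged to the least favorable community. For $i\notin B$, put $\Delta_i^-=\Delta_i$. Let

$$\omega_{rs}=\min_{i\in S_r}\Delta_i^-(s).$$

On $\mathcal G$, we have $\Delta_i(s)-O(1)\le\Delta_i^-(s)\le\Delta_i(s)$ and $\omega_{rs}\le\bar\Delta_{rs}$.

**Lemma 3.** *Let $n$ be large, $h$ informative and $A\in\mathcal G$. If every cycle has positive total $\omega$-weight, then $V^y$ is the unique optimum of (11). If $k=2$, it is also the unique optimum of (10).*

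*Proof.* For $V\in\mathcal C$, put $\mathcal L(V)=V_{00}F(y)-F(V)$. This is linear in $V$. It suffices to show that $\mathcal L(V)\ge0$, with equality only if $V=V_{00}V^y$, in three cases: $V$ satisfies the constraints on $V'$; $V$ satisfies the constraint on $V''$; or $k=2$.

Let $z_{is}=V_{0,is}=\|\xi_{is}\|^2$ and $z_i=\sum_{s\ne y_i}z_{is}\le V_{00}$. For $r\ne s$, let

$$\phi_{rs}=\sum_{i\in S_r}z_{is},\qquad f_{rs}=\sum_{i\in S_r\setminus B}z_{is},\qquad Z=\sum_{r\ne s}f_{rs}.$$

By the size constraints, $\phi$ is a *circulation*: a nonnegative flow on $[k]$ with equal inflow and outflow at every label. Every circulation is a nonnegative combination of cycles. We write $\omega\cdot\phi=\sum_{r\ne s}\omega_{rs}\phi_{rs}$, and similarly for other arrays.

An edge $ij$ contributes $\sum_{s,u}(\theta_{y_iy_j}-\theta_{su})V_{is,ju}$ to $\mathcal L(V)$. This equals

$$\sum_s(\theta_{y_iy_j}-\theta_{sy_j})z_{is}+\sum_u(\theta_{y_iy_j}-\theta_{y_iu})z_{ju}-R_{ij},\tag{15}$$

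where

$$R_{ij}=\sum_{s\ne y_i,\ u\ne y_j}(\theta_{su}-\theta_{sy_j}-\theta_{y_iu}+\theta_{y_iy_j})V_{is,ju}.$$

Since $V\ge0$, we have $|R_{ij}|=O(\min(z_i,z_j))$. We treat three kinds of edges separately.

- *Both ends in $B$.* We have $\theta_{y_iy_j}-\theta_{su}=(\theta_{y_iy_j}-\theta_{sy_j})+(\theta_{y_js}-\theta_{us})\ge\mu_{y_is}+\mu_{y_ju}$. So the edge contributes at least $\sum_s\mu_{y_is}z_{is}+\sum_u\mu_{y_ju}z_{ju}$.
- *One end in $B$.* We use (15) and bound $R_{ij}$ through the end outside $B$. By (b), these terms $R_{ij}$ total $O(Z)$.
- *No end in $B$.* We use (15) and replace $A$ by $\mathbb EA$ in $\sum A_{ij}R_{ij}$. This costs $O(\sqrt\ell)Z$, because for all $r\neq s$ and $t\neq u$,
$$\Big|\sum_{i\in S_r\setminus B}\sum_{j\in S_t\setminus B}(A-\mathbb EA)_{ij}\langle\xi_{is},\xi_{ju}\rangle\Big|\le\|A-\mathbb EA\|\sqrt{f_{rs}f_{tu}}.$$

Let $M=\sum p_{y_iy_j}R_{ij}$, where the sum is over pairs $i<j$ outside $B$. The three estimates and (14) give

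$$\mathcal L(V)\ge\omega\cdot(\phi-f)+\bar\Delta\cdot f+(\eta-o(1))\ell Z-M.$$

In each of the three cases we will find a circulation $g$ with

$$0\le g\le f,\qquad M\le D\cdot g+o(\ell)Z.\tag{16}$$

This is enough. Indeed $\bar\Delta\ge\omega$, and $\bar\Delta\ge D$ because $h$ is informative. Hence

$$\mathcal L(V)\ge\omega\cdot(\phi-g)+\tfrac12\eta\ell Z.$$

As $\phi-g$ is a circulation, both terms are nonnegative. If both vanish, then $Z=0$, so $g=0$ and then $\phi=0$. This forces $\xi_{iy_i}=\xi_0$ for all $i$, that is, $V=V_{00}V^y$.

*Case 1: the constraints on $V'$ hold.* Since $\tilde y=y$ outside $B$, they give $\sum_{j\notin B}\sum_{u\ne y_j}V_{is,ju}\le\nu z_{is}$. Thus $|M|=O(\ell\nu/n)Z=O(Z)$, and we take $g=0$.

*Case 2: the constraint on $V''$ holds.* It gives $Z\ge(\nu-|B|)V_{00}$, so $|B|V_{00}=o(1)Z$. The total mass of $\phi-f$ is at most $|B|V_{00}$.

Decompose $\phi$ into cycles. For each arc $(r,s)$ in turn, remove weight from the cycles through it until its flow is at most $f_{rs}$. This leaves a circulation $g\le f$, and the total mass of $\phi-g$ is at most $k|B|V_{00}$.

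Let $\mathrm{kl}$ denote the binary relative entropy. Then

$$\sum_{i<j}p_{y_iy_j}\sum_{s,u}(\theta_{y_iy_j}-\theta_{su})V_{is,ju}=\sum_{i<j}\sum_{s,u}\mathrm{kl}(p_{y_iy_j}\|p_{su})V_{is,ju}\ge0.$$

The equality holds because $\sum_{i\ne j}V_{is,ju}=(n_sn_u-n_s\mathbb 1\{s=u\})V_{00}$ takes the same value for $V$ and for $V_{00}V^y$, so the terms $\log(1-p)$ cancel.

Expand the left side using (15). The pairs meeting $B$ contribute $O(\ell|B|V_{00})$ to $\sum p_{y_iy_j}R_{ij}$. Therefore

$$M\le D\cdot\phi+o(\ell)Z\le D\cdot g+o(\ell)Z.$$

*Case 3: $k=2$.* Let $g$ put flow $g_0=\min(f_{12},f_{21})$ on both arcs. Write $\xi_i$ for the Gram vector of the wrong label of node $i$. Then

$$0\le\langle\xi_i,\xi_j\rangle\le z_i,\qquad\sum_{i\in S_1}\xi_i=\sum_{i\in S_2}\xi_i.$$

Put $\sigma_r=\sum_{i\in S_r\setminus B}\xi_i$ and $\Sigma=\langle\sigma_1,\sigma_2\rangle\ge0$. The vector $\sigma_1-\sigma_2$ is a signed sum of the $\xi_j$ with $j\in B$. So every $\langle\sigma_r,\sigma_t\rangle$ is within $|B|Z$ of $\Sigma$. Also $\langle\sigma_r,\sigma_t\rangle\le n_tf_{r,3-r}$ for all $r,t$. Consequently

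$$\Sigma\le\min(n_1,n_2)g_0+|B|Z.$$

Let $\varepsilon_r=p_{rr}-p_{12}$ and $\beta_r=\theta_{rr}-\theta_{12}$. We have $R_{ij}=\pm(\beta_1+\beta_2)\langle\xi_i,\xi_j\rangle$, with the plus sign when $y_i=y_j$. Hence

$$M=\tfrac12(\beta_1+\beta_2)(\varepsilon_1+\varepsilon_2)\Sigma+o(1)Z.$$

From the definition of $D$,

$$D_{12}+D_{21}=n_1\varepsilon_1\beta_1+n_2\varepsilon_2\beta_2.$$

Since $\theta$ is increasing in $p$, we have $\varepsilon_r\beta_r\ge0$ and $(\beta_1-\beta_2)(\varepsilon_1-\varepsilon_2)\ge0$. The latter inequality is equivalent to

$$\tfrac12(\beta_1+\beta_2)(\varepsilon_1+\varepsilon_2)\le\varepsilon_1\beta_1+\varepsilon_2\beta_2.$$

Thus $M\le(D_{12}+D_{21})g_0+o(1)Z$, which is (16). □

### C. Comparison with maximum likelihood

Keep $y$ and $h$ fixed. Let $\mathcal F$ be the set of graphs for which $y$ is not the unique maximizer of $F$ on $\mathcal Y$. Let $\mathcal E$ be the set of graphs in $\mathcal G\setminus\mathcal F$ for which some cycle has nonpositive $\omega$-weight.

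**Lemma 4.** *$P(\mathcal E)\le O(\ell n^{-2c})\,P(\mathcal F)$.*

*Proof.* For each $A\in\mathcal E$, fix a cycle $\Gamma$ of nonpositive weight. For $(r,s)\in\Gamma$, let $i_r$ be the node of smallest index in $S_r$ with $\Delta^-_{i_r}(s)=\omega_{rs}$. By (14) and (c), $i_r\in B$. Let $d_r\le C$ be its number of neighbors in $B$, and let $t_r$ attain the minimum defining $\mu_{rs}$.

Form a random graph $A'$ in two steps.

1. Delete every edge between some $i_r$ and $B$.
2. Join each $i_r$ to a uniformly chosen set of $d_r$ of its non-neighbors in $S_{t_r}\setminus B$.

Let $e$ and $d$ be the numbers of deleted and added edges. Both are at most $kC$.

In $A'$ the nodes $i_r$ are pairwise nonadjacent, and the margin of $i_r$ against $s$ is exactly $\omega_{rs}$. Moving each $i_r$ one step along $\Gamma$ preserves the sizes and does not decrease $F$. So $A'\in\mathcal F$. Since $A\notin\mathcal F$, we have $A'\ne A$, and hence $e\ge1$.

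Let $T(A,A')$ be the transition probability of this procedure. Whenever it is positive,

$$T(A,A')=O(n^{-d}),\qquad P(A)=O\big((\ell/n)^{e-d}\big)P(A').\tag{17}$$

Now fix $A'$, $e$ and $d$, and count the graphs $A\in\mathcal E$ that can lead to $A'$.

- *The cycle.* There are $O(1)$ choices of $\Gamma$.
- *The nodes $i_r$.* Order $S_r$ by the margin against $s$ in $A'$, breaking ties by index. A node $j\ne i_r$ that meets no modified edge has margin $\Delta_j(s)\ge\Delta_j^-(s)\ge\omega_{rs}$, where these quantities are computed in $A$. Equality throughout implies $j>i_r$. So $j$ comes after $i_r$, and $i_r$ is among the first $2(e+d)+1$ nodes. This leaves $O(1)$ choices.
- *The added edges.* They are edges of $A'$ at the nodes $i_r$. By (a) there are $O(\ell^d)$ choices.
- *The deleted edges.* Fix one graph $A^0\in\mathcal E$ that leads to $A'$. Any other such $A$ differs from $A^0$ in $O(1)$ edges, so $B(A)\subset B^+(A^0)$. Each deleted edge joins some $i_r$ to this set. By (b) there are $O(n^{(1-2c)e})$ choices.

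These data determine $A$. Multiplying the count by the bounds in (17) and summing over $d$ and $e\ge1$ gives

$$\sum_{A\in\mathcal E}P(A)T(A,A')\le P(A')\sum_{1\le e\le kC}O\big((\ell n^{-2c})^e\big)=O(\ell n^{-2c})P(A').$$

Summing over $A'\in\mathcal F$ proves the lemma. □

*Proof of Theorem 2.* Let $h$ be informative. By Lemma 3, the program fails on $\mathcal G$ only if some cycle has nonpositive $\omega$-weight. Since $\Delta_i^-\ge\Delta_i-O(1)$, this implies (9). Together with (13) and Lemma 2, this proves the claim used in Section III.

It also shows that failure implies $A\in\mathcal G^c\cup\mathcal F\cup\mathcal E$. By Lemmas 2 and 4, the conditional failure probability is at most

$$(1+O(\ell n^{-2c}))P(\mathcal F)+O(n^{-K}).$$

Average over $y$ and $h$. By (3), the average of $P(\mathcal F)$ is at most $e^{1/n}P_e^*$. Since $K$ is arbitrary, this and (13) give (12). In the sample model, choose $K>E^*+c$ and apply the lower bound of Theorem 1. □

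### D. The unmodified program

*Proof of Theorem 3.* Take $\zeta=0$, and fix $y$ and an informative $h$. Write $p=p_{11}$, $q=p_{12}$ and $\beta=\theta_{11}-\theta_{12}>0$. Let

$$\omega_0=\min_{i\in S_1}\Delta_i(2)+\min_{j\in S_2}\Delta_j(1).$$

We first show that, on $\mathcal G$, the program succeeds whenever $\omega_0>C_1\sqrt\ell$ for a suitable constant $C_1$.

Use the notation of Case 3. Without $V\ge0$, identity (15) still holds, and so do

$$z_i=\|\xi_i\|^2,\qquad\phi_{12}=\phi_{21}=:\phi_0,\qquad\sum_{S_1}\xi_i=\sum_{S_2}\xi_i=:\sigma.$$

Apply (15) and the spectral bound to all edges. Writing $\Delta_i$ for the only margin of node $i$, we get

$$\mathcal L(V)\ge\sum_i\Delta_iz_i-O(\sqrt\ell)\phi_0-2\beta(p-q)\|\sigma\|^2.$$

Cauchy–Schwarz, in the community attaining $g_0$, gives $\|\sigma\|\le\sqrt{ng_0/2}+\sqrt{|B|\phi_0}$. Since $D_{12}+D_{21}=n\beta(p-q)$, it follows that

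$$2\beta(p-q)\|\sigma\|^2\le(D_{12}+D_{21})g_0+o(1)\phi_0.$$

In each community the $z_i$ sum to $\phi_0$, and at least $g_0$ of this mass lies outside $B$. By (14) and $\bar\Delta\ge D$,

$$\sum_i\Delta_iz_i\ge\omega_0(\phi_0-g_0)+(D_{12}+D_{21}+2\eta\ell)g_0.$$

Therefore, for some constant $C_1$,

$$\mathcal L(V)\ge\omega_0(\phi_0-g_0)+2\eta\ell g_0-C_1\sqrt\ell\,\phi_0.$$

If $\omega_0>C_1\sqrt\ell$, the right side is positive unless $\phi_0=0$, in which case $V=V^y$.

Now let $A\in\mathcal G$ have $\omega_0\le C_1\sqrt\ell$. Let $i\in S_1$ and $j\in S_2$ be the minimizers of smallest index. Exchanging their labels lowers $F$ by $\omega_0+2\beta A_{ij}$.

Join $i$ to $d=\lceil C_1\sqrt\ell/\beta\rceil+3$ uniformly chosen non-neighbors in $S_2\setminus\{j\}$. There are at least $n/3$ candidates. In the new graph $A'$, the exchange strictly increases $F$, so the ML estimate is wrong.

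Moreover, $i$ is the unique node of smallest margin in $S_1$ in the graph $A'$. By (a), at most $\binom{\lceil 2C\ell\rceil}{d}$ graphs $A$ therefore lead to a given $A'$. Thus

$$\sum_AP(A)T(A,A')\le P(A')\,q^{-d}\binom{\lceil 2C\ell\rceil}{d}\Big/\binom{\lceil n/3\rceil}{d}\le e^{O(\sqrt\ell)}P(A').$$

Sum over $A'$ and average over $y$ and $h$. Together with (13) and Lemma 2, this proves the bound. The last claim follows from Theorem 1. □

## V. An Example

Consider the balanced binary model with $\mathrm{Bern}(0.2)$ and $\mathrm{Bern}(0.8)$ samples, the pair simulated in [12]. By symmetry, $\Lambda_{12}$ is minimized at $\lambda=1/2$. So $J_{12}(x)+J_{21}(-x)\ge2I_+$ for every $x$, and

$$I_+=\tfrac12(\sqrt a-\sqrt b)^2+\gamma\log\tfrac54,\qquad E^*=2(I_+-1)^+.$$

For $a=9$, $b=1$ and $\gamma=2$, the union bound in [12] has exponent about $1.45$. By Theorem 3, the true exponent of the same program is about $2.89$, and by Theorem 1 no estimator has a larger one. By Theorem 2, program (10) also matches the optimal prefactor.

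For asymmetric samples the positive parts in (5) matter. If $\Lambda_{12}$ is not minimized at $1/2$, we can scale $(a,b,\gamma)$ so that $-\Lambda_{12}(1/2)<1<I_+$. The union bound over exchanges of two nodes, $n^{2+2\Lambda_{12}(1/2)+o(1)}$, then diverges, although $E^*>0$.

## VI. Conclusion

For the SBM with known community sizes and side information satisfying (1), a polynomial-size SDP relaxation attains the minimum error probability of exact recovery, up to a factor $1+n^{-c}$ and a superpolynomially small term. For i.i.d. samples we determined the exponent of this probability, and showed that the program of [12] attains it without modification. We have not determined whether the disjunction in (11) is needed when $k\ge3$, or whether the factor in Theorem 3 can be reduced to a constant.
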